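\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\cD}{{\cal D}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cS}{{\cal S}}
\newcommand{\cI}{{\cal I}}
\newcommand{\cE}{{\cal E}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\osL}{\operatorname{osL}}
\newcommand{\sat}{\operatorname{sat}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\allowdisplaybreaks[3]

\title{Local Safety Filters without Derivatives: Exact Safety and\\
Worst-Case Order-Optimal Tracking under Bounded Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A centralized safety filter built on Control Barrier Functions (CBFs) needs the state, model, and disturbances of an entire network. Its known local approximation uses derivative estimates and may leave the safe set. The available bound on its trajectory error contains the estimation error and is exponential in the activation time. This paper gives a local filter that uses no derivatives, only measurements of the local state with error at most $\delta$. The setting is one relative-degree-one constraint per subsystem, unconstrained inputs, and bounded Lipschitz data on a convex region containing the trajectories. Given $\delta$ and two local bounds, the filter keeps the state in the safe set. On a fixed horizon, its distance from the centralized trajectory is $O(\min\{K\delta,\sqrt{V\delta}\})$ for small $\delta$, where $K,V\ge1$ bound the number of centralized activations and the variation of the disturbance per unit time. A scalar example shows that no deterministic causal filter has a better worst-case order. The bound is uniform in time when all modes of the centralized filter contract in a common norm. A second example shows that nominal contraction alone cannot prevent exponential amplification of the noise.
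\end{abstract}

\section{Introduction}

A safety filter based on Control Barrier Functions (CBFs) adds to a nominal input the smallest correction that satisfies a barrier inequality~\cite{ames}. In a network, this correction depends on remote states and unknown disturbances even when each constraint involves a single subsystem. A subsystem that does not communicate can only imitate the ideal filter from its own measurements. Two questions follow: whether the imitation can be safe, and how accurate it can be.

\emph{Prior works}. The closest work is that of Dall'Anese~\cite{source}, whose model is adopted here. It feeds a local derivative estimate, with error at most $\bar e$, to a filter with time constant $\epsilon$. For contracting nominal dynamics, exact local states, and small $\epsilon$, its main theorem bounds the distance between the local and ideal trajectories from a common initial state by
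\begin{equation}\label{eq:old}
e^{\ell_{s,x}\|B\|T_\cA(t)}\,O(\epsilon+\bar e).
\end{equation}
Here $\ell_{s,x}$ is the Lipschitz constant of the ideal filter, $B$ is the input matrix, and $T_\cA$ is the activation time. The revised version of~\cite{source} states this for constant disturbances. Safety is not guaranteed. Ajeyemi and Dall'Anese~\cite{ajeyemi} treat coupled frequency constraints and saturation, again with derivative estimates and bounds on possible violations.

Safety by itself can be obtained from composite barriers for two-time-scale systems~\cite{digregorio}, disturbance observers~\cite{das,alan}, or funnel control~\cite{lanza}. Those guarantees concern invariance rather than proximity to the ideal trajectory. The ideal filter can destabilize a stable plant~\cite{mestres}, while for fully actuated dynamics and polyhedral constraints a large barrier gain preserves Euclidean contraction~\cite{allibhoy}.

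\emph{Contributions}. The results below concern one relative-degree-one constraint per subsystem, unconstrained inputs, and bounded Lipschitz data on a convex region containing the trajectories.

\noindent\emph{(c1)} A local filter is proposed that needs no derivative estimate and tolerates a known measurement error $\delta$. Given two local bounds, it keeps every safe initial state safe (Proposition~\ref{prop:safe}).

\noindent\emph{(c2)} For disturbances of bounded variation, Theorem~\ref{thm:main} replaces $\epsilon+\bar e$ in~\eqref{eq:old} by $\epsilon+\sqrt\delta$, with an exponent that is never larger. Under the exact measurements of~\cite{source}, the error floor therefore disappears. If the ideal filter switches finitely often, the error on a fixed horizon is $O(\delta)$ for $\epsilon=\delta$. The exponential factor is absent when all modes of the ideal filter contract in a common norm. Proposition~\ref{prop:contr} derives this from nominal contraction for two classes of affine constraints.

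\noindent\emph{(c3)} Theorem~\ref{thm:lower} gives two examples that apply to every deterministic causal filter, including centralized ones that know the model. The first matches the joint dependence of Theorem~\ref{thm:main} on the noise, the number of activations, and the variation of the disturbance. The second attains its exponential rate.

The analysis also applies to the filter of~\cite{source}. There it removes the restriction on $\epsilon$, allows bounded measurable disturbances, and sharpens the exponent (Proposition~\ref{prop:old}).

\section{Preliminaries and network model}

\emph{Notation}. Write $a^+:=\max\{a,0\}$ and $a^-:=\max\{-a,0\}$, and let $\sat$ be the projection of $\real$ onto $[0,1]$. Fix a norm $\|\cdot\|$ on $\real^n$, with log-norm $\mu(J):=\lim_{\tau\to0^+}(\|I+\tau J\|-1)/\tau$. A block $v_i$ of $v=(v_1,\dots,v_N)$ is identified with the vector of $\real^n$ whose other blocks vanish. Set
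\[
\nu:=\sup\{\|v\|:\ \|v_i\|\le1\text{ for all }i\}.
\]
Then $\nu\le N$, and $\nu=1$ for weighted $\ell_\infty$ norms. A \emph{window} is a subinterval of $[t_0,t_1]$ of length at most one. For an integrable signal $p$, let $\langle p\rangle:=\sup_W\|\int_Wp\,dt\|$, where $W$ ranges over windows.

Let $\cD\subset\real^n$ be open and convex. For $G(x,t)$ Lipschitz in $x$, define $\osL(G):=\sup_t\operatorname*{ess\,sup}_{x\in\cD}\mu(D_xG(x,t))$. If $G(\cdot,t)$ is $M$-Lipschitz and $x,y\in\cD$, there is a matrix $J$ with
\begin{equation}\label{eq:mv}
\begin{gathered}
G(x,t)-G(y,t)=J(x-y),\\
\|J\|\le M,\qquad \mu(J)\le\osL(G).
\end{gathered}
\end{equation}
To see this, mollify $G$, average its Jacobian over the segment, and pass to the limit. The two inequalities are preserved because they define a compact convex set.

\subsection{Network model and ideal filter}

As in~\cite{source}, subsystem $i\in\{1,\dots,N\}$ obeys
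\begin{equation}\label{eq:plant}
\dot x_i=\sF_i(x)+B_iz_i+w_i(t).
\end{equation}
The field $\sF$ includes the coupling and the nominal controllers, $z_i$ is the correction, and $w$ is an unknown measurable disturbance. Let $B:=\mathrm{blkdiag}(B_1,\dots,B_N)$. The safe set is $\cS:=\{x\in\cD:h_i(x_i)\ge0\ \forall i\}$, with each $h_i$ continuously differentiable. For extended class-$\mathcal K_\infty$ functions $\alpha_i$, put
\begin{align*}
\eta_i(x,t)&:=\nabla h_i(x_i)^\top(\sF_i(x)+w_i(t))+\alpha_i(h_i(x_i)),\\
d_i(x_i)&:=\frac{B_i^\top\nabla h_i(x_i)}{\|B_i^\top\nabla h_i(x_i)\|_2^2},\qquad b_i:=B_id_i,
\end{align*}
so that $\nabla h_i^\top b_i=1$. The correction of least Euclidean norm satisfying $\dot h_i\ge-\alpha_i(h_i)$ is $s_i:=d_i\eta_i^-$. The \emph{ideal trajectory} $x_s$ solves
\begin{equation}\label{eq:ideal}
\dot x_s=\sN(x_s,t),\qquad \sN:=\sF+w+Bs.
\end{equation}
For $\theta\in[0,1]^N$, define
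\[
\sN^\theta:=\sF+w-\textstyle\sum_i\theta_ib_i\eta_i .
\]
The fields with $\theta\in\{0,1\}^N$ are the \emph{modes} of the ideal filter. At every point, $\sN$ agrees with the mode $\theta_i=\one_{\{\eta_i<0\}}$.

\begin{assumption}[Regularity]\label{as:reg}
On $\cD$, $B_i^\top\nabla h_i\neq0$ for all $i$. There are $\ell_h,\bar\eta>0$, $\ell_b\ge0$, and $M\ge\max\{1,\ell_h,\ell_b,\bar\eta\}$ such that, on $\cD$ and for all $i,t,\theta$:

\noindent(i) $|\eta_i|\le\bar\eta$, $\|b_i\|\le M$, and $\|\sF_i+w_i\|\le M$;

\noindent(ii) $h_i$ and $b_i$ are Lipschitz in $x_i$ with constants $\ell_h$ and $\ell_b$;

\noindent(iii) $\eta_i$, $\sN$, and $\sN^\theta$ are $M$-Lipschitz in $x$, and $\alpha_i$ is $M$-Lipschitz on $\real$. \hfill$\Box$
\end{assumption}

Such constants exist if $w$ and $\cD$ are bounded, the $\alpha_i$ are Lipschitz, and near the closure of $\cD$ the maps $\sF,\nabla h_i$ are locally Lipschitz with $B_i^\top\nabla h_i\ne0$. The assumption excludes critical points of $h_i$ from $\cD$, and it asks for regularity of the factors $b_i,\eta_i$ where~\cite{source} asks for that of $s$. It does not require nominal contraction.

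Three growth rates will be used:
\[
c_\sF:=\osL(\sF),\quad c_\sN:=\osL(\sN),\quad c_\star:=\!\!\max_{\theta\in\{0,1\}^N}\!\!\osL(\sN^\theta).
\]
Convexity of $\mu$ gives $\osL(\sN^\theta)\le c_\star$ for all $\theta\in[0,1]^N$. Also,
\begin{equation}\label{eq:rates}
\max\{c_\sF,c_\sN\}\le c_\star,\qquad c_\sN\le c_\sF+\ell_{s,x}\|B\|,
\end{equation}
where $\ell_{s,x}$ is the Lipschitz constant of $s$ in $x$. The first inequality holds because $D\sN$ agrees almost everywhere with the Jacobian of a mode. The second is subadditivity of $\mu$.

\subsection{Problem statement}

Subsystem $i$ observes a measurable signal $\hat x_i$ satisfying $\|\hat x_i(t)-x_i(t)\|\le\delta$ for all $t$, where $\delta\ge0$ is known.

\begin{problem}[Safe local imitation]
Generate $z_i$ causally from $\hat x_i$, without evaluating $\sF$ or $w$, so that $x$ stays in $\cS$ and $\tilde x:=x-x_s$ is as small as the noise permits. \hfill$\Box$
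\end{problem}

\section{Local Derivative-Free Filter}

\subsection{Design of the Filter}

The design combines two mechanisms.

\noindent\emph{(i) Barrier reference}. The CBF inequality limits the decrease of $h_i$ and leaves its increase free. Each subsystem therefore keeps a scalar $r_i$ that decays at the permitted rate. If $h_i$ rises above $r_i$, the reference is raised. If $h_i$ falls below $r_i$, the plant is corrected.

\noindent\emph{(ii) Dead zone}. Noise could alternately raise the reference and trigger the correction, producing a persistent bias. Discrepancies that noise could explain are therefore ignored.

Choose $\epsilon>0$, set
\[
\Delta:=\ell_h\delta,\qquad \rho:=2\Delta+2\epsilon\bar\eta,
\]
and choose a margin $\kappa\in[0,\rho]$. The proposed filter is
\begin{subequations}\label{eq:filter}
\begin{align}
\dot r_i&=-\alpha_i(r_i-\kappa)+\epsilon^{-1}\big(h_i(\hat x_i)-r_i-\Delta\big)^+,\\
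z_i&=d_i(\hat x_i)\zeta_i,\quad \zeta_i:=\epsilon^{-1}\big(r_i-h_i(\hat x_i)-\Delta\big)^+,
\end{align}
\end{subequations}
with $r_i(t_0)=\max\{h_i(\hat x_i(t_0)),\kappa\}$. The closed loop is locally Lipschitz in $(x,r)$ and measurable in $t$, so it has a unique local Carath\'eodory solution. The only information about $\sF$ and $w$ used in the design is the number $\bar\eta$, through the choice of $\kappa$.

\begin{remark}[Related constructions]
For $\delta=0$, $(h_i-r_i)/\epsilon$ is a high-gain estimate of $\eta_i$, in the spirit of~\cite{das,alan}. Dead zones are an established way to protect observers from noise~\cite{cocetti}, and $r_i$ resembles a leaky play operator~\cite{kp}. Tightening the constraint is suggested in~\cite{source}. The contribution here is the comparison of the resulting loop with~\eqref{eq:ideal}. \hfill$\Box$
\end{remark}

\subsection{Analysis of the Filter}

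All proofs are collected in Section~\ref{sec:proofs}.

\begin{assumption}[Operating conditions]\label{as:op}
One has $\delta\le\epsilon$, $2\ell_h\ell_b\delta\le1$, and $x(t_0)\in\cS$. The solution of~\eqref{eq:plant},~\eqref{eq:filter} satisfies $x(t),\hat x(t)\in\cD$ on $[t_0,t_1]$. \hfill$\Box$
\end{assumption}

There is no upper limit on $\epsilon$. For affine $h_i$ one can take $\ell_b=0$, and the second condition is void.

\begin{proposition}[Safety and effort]\label{prop:safe}
Under Assumptions~\ref{as:reg}--\ref{as:op}, for all $i$ and $t\in[t_0,t_1]$,
\[
|r_i-h_i(x_i)|\le\rho,\quad h_i(x_i)\ge\kappa-\rho,\quad \zeta_i\le2(\ell_h+\bar\eta).
\]
In particular, $\kappa=\rho$ gives $x(t)\in\cS$ throughout. \hfill$\Box$
\end{proposition}

To state the deviation bound, let $\cI$ be the set of times at which $s(x(t),t)=s(x_s(t),t)=0$. Let $\cA:=[t_0,t_1]\setminus\cI$, and let $T_\cA(t)$ be the measure of $\cA\cap[t_0,t]$. Define
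\[
\Gamma_c(\tau,t):=\int_\tau^t\big(c_\sF\one_\cI(u)+c\,\one_\cA(u)\big)\,du .
\]
Let $V$ be the supremum of the total variation of $w_i$ over all $i$ and all windows. Let $K$ be the least integer such that $\{t\in W:\eta_i(x_s(t),t)<0\}$ is a union of at most $K$ intervals, for every $i$ and every window $W$. Thus $K$ counts activations of the \emph{ideal} filter, and it depends neither on $\epsilon$ nor on the noise. Either quantity may be infinite.

\begin{theorem}[Deviation from the ideal trajectory]\label{thm:main}
Let Assumptions~\ref{as:reg}--\ref{as:op} hold, let $\kappa\in[0,\rho]$, and let $x_s(t)\in\cD$ on $[t_0,t_1]$. There is a constant $C$, depending only on $M$ and $\nu$, such that
\begin{align}
\|\tilde x(t)\|\le{}&e^{\Gamma_c(t_0,t)}\|\tilde x(t_0)\|\nonumber\\
&+CE\Big(1+\int_{t_0}^te^{\Gamma_c(\tau,t)}d\tau\Big)\label{eq:main}
\end{align}
for all $t\in[t_0,t_1]$, with either of the following choices:

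\noindent(a) $c=c_\sN$ and $E=E_V:=\epsilon(1+V)+\sqrt{\delta(1+V)}$;

\noindent(b) $c=c_\star$ and $E=E_K:=\epsilon(1+K)$.

\noindent In particular, if $c_\star<0$, then
\begin{align}
\|\tilde x(t)\|\le{}&e^{c_\star(t-t_0)}\|\tilde x(t_0)\|\nonumber\\
&+C(1+|c_\star|^{-1})\min\{E_V,E_K\}.\label{eq:uniform}
\end{align}
\hfill$\Box$
\end{theorem}

The theorem compares with~\eqref{eq:old} in three ways.

\noindent\emph{i)} Suppose $c_\sF<0$. By~\eqref{eq:rates}, the parenthesis in~\eqref{eq:main} is at most $(1+|c_\sF|^{-1})e^{\ell_{s,x}\|B\|T_\cA(t)}$ in case (a). Exact states and a constant disturbance give $E_V=\epsilon$. Up to the multiplicative constant, this is~\eqref{eq:old} with $\bar e$ deleted, and it holds together with exact safety.

\noindent\emph{ii)} With $\epsilon=\delta$ and $K<\infty$, case (b) is linear in the noise level. It needs no regularity of $w$ and no transversality at the switching times. Its rate $c_\star$ may exceed $c_\sN$.

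\noindent\emph{iii)} The constants in~\eqref{eq:uniform} do not involve the horizon or the activation time. In a weighted $\ell_\infty$ norm they do not involve $N$ either, for given $M$ and $c_\star$.

The condition $c_\star<0$ can follow from nominal contraction. For affine $h_i$, define the projections $\Pi_iv:=b_i\nabla h_i^\top v_i$ and set $\Pi_\theta:=\sum_i\theta_i\Pi_i$.

\begin{proposition}[Inherited contraction]\label{prop:contr}
Let $\sF$ be Lipschitz on $\cD$, let each $h_i$ be affine with $B_i^\top\nabla h_i\ne0$, and let $\alpha_i(y)=a_iy$ with $\underline a:=\min_ia_i>0$.

\noindent(a) If the norm is a weighted $\ell_\infty$ norm and each $\Pi_i$ is a coordinate projection, then $c_\star\le\max\{c_\sF,-\underline a\}$.

\noindent(b) In any norm with $\|I-\Pi_\theta\|\le1$ for all $\theta\in\{0,1\}^N$, one has $c_\star\to c_\sF$ as $\underline a\to\infty$. \hfill$\Box$
\end{proposition}

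Case (a) occurs when each subsystem bounds one coordinate and its input drives that coordinate alone. Then $c_\sF<0$ yields~\eqref{eq:uniform} for all barrier gains. Case (b) covers the same constraints in every $\ell_p$ norm. For separable constraints, it extends the Euclidean result of~\cite{allibhoy} to other norms.

The filter of~\cite{source} admits a bound of the same form. With derivative error $e$, that filter reads
\begin{equation}\label{eq:oldfilter}
\epsilon\dot z=-z+\tilde s,\qquad \tilde s_i=d_i\,(\eta_i+\nabla h_i^\top e_i)^-.
\end{equation}

\begin{proposition}[Derivative-based filter]\label{prop:old}
Let $w$ be bounded and measurable. On $\cD$, let $\sF$ and $\sN$ be $M$-Lipschitz in $x$, $\|s\|\le\bar s$, and $\|\tilde s-s\|\le\ell_{s,e}\bar e$. Suppose that $x_s$ and the solution $x$ of~\eqref{eq:plant},~\eqref{eq:oldfilter} stay in $\cD$. For every $\epsilon>0$,~\eqref{eq:main} holds with $c=c_\sN$, $C=2(M+1)$, and
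\[
E=\|B\|\big(2\epsilon\max\{\|z(t_0)\|,\bar s+\ell_{s,e}\bar e\}+\ell_{s,e}\bar e\big).
\]
\hfill$\Box$
\end{proposition}

\subsection{Limits of Causal Filters}

A \emph{causal filter} is any deterministic causal map from $\hat x(\cdot)$ to a locally integrable $z(\cdot)$ for which the closed loop has a unique global solution. It may be centralized, it may know the model, and it need not be safe.

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $0<\delta\le1$, $t_0=0$, and $x(0)=x_s(0)=0$. Take $N=1$, $\alpha(y)=y$, and the Euclidean norm.

\noindent(a) Let $\dot x=-x+z+w$ and $h(x)=x$. For $\bar K,\bar V\ge1$, set
\[
\cE:=\min\{1,\ \bar K\delta,\ \sqrt{\bar V\delta}\}.
\]
Consider the worst case of $\sup_{t\ge0}|\tilde x(t)|$ over measurement errors bounded by $\delta$ and disturbances with $|w|\le1$, $K\le\bar K$, $V\le\bar V$. It is at least $\cE/90$ for every causal filter. For~\eqref{eq:filter} with $\epsilon=\delta$ and $\ell_h=\bar\eta=1$, it is at most an absolute constant times $\cE$.

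\noindent(b) Let $h(x)$ be the first coordinate of $x\in\real^2$, and let
\[
\sF(x)=\begin{bmatrix}-1&1\\0&-1\end{bmatrix}x,\qquad B=\begin{bmatrix}1\\-2\end{bmatrix}.
\]
Then $c_\sF=-1/2$ and $c_\star=1$. For every causal filter and every $t\in[0,\ln(2/\delta)]$, one of the constant disturbances $(-1,2)$ and $(-1,2+\delta/2)$, with a measurement error bounded by $\delta$, gives $\|\tilde x(t)\|\ge\delta(e^t-3)/4$. \hfill$\Box$
\end{theorem}

The filter attains all three regimes in (a) without knowing $\bar K$ or $\bar V$. By (b), nominal contraction alone cannot yield a time-uniform bound that vanishes with $\delta$.

\begin{remark}[Cost of differentiation]
In example (a), take $\delta\le1/10$ and $y=\delta\sin(t/\sqrt\delta)$. The disturbances $-1/2$ and $-1/2+y+\dot y$ both have $K=1$ and $V\le2$. Under a common input their states differ by $y$, so they can produce identical measurements. Any derivative estimate formed from those measurements has $\bar e\ge\sqrt\delta/2$ for one of them. This is the classical square-root limit of differentiation~\cite{levant}. A bound proportional to $\bar e$ thus gives at best order $\sqrt\delta$ on this pair, whereas Theorem~\ref{thm:main}(b) gives order $\delta$. \hfill$\Box$
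\end{remark}

\section{Proofs}\label{sec:proofs}

With noise, $z$ need not be close to $s$ pointwise. The following lemma shows that closeness of integrals suffices. It uses the near-identity change of variables familiar from averaging~\cite{khalil}.

\begin{lemma}\label{lem:weak}
Let $\tilde x$ be absolutely continuous and $p$ integrable. Suppose that, for almost every $t$, $\dot{\tilde x}=J\tilde x+p$ for some matrix $J=J(t)$ with $\|J\|\le M$ and $\mu(J)\le c_\sF\one_\cI+c\one_\cA$. Then~\eqref{eq:main} holds with $2(M+1)\langle p\rangle$ in place of $CE$. \hfill$\Box$
\end{lemma}

\emph{Proof.} Let $Q(t):=\int_{t_0}^te^{-(t-\tau)}p(\tau)d\tau$. Fix $t$, and put $T:=t-t_0$ and $P(u):=\int_{t-u}^tp$, so that $\|P(u)\|\le(1+u)\langle p\rangle$. Integration by parts gives
\[
Q(t)=e^{-T}P(T)+\int_0^Te^{-u}P(u)\,du.
\]
Hence $\|Q(t)\|\le(2-e^{-T})\langle p\rangle\le2\langle p\rangle$. Since $\dot Q=p-Q$, the function $y:=\tilde x-Q$ satisfies $\dot y=Jy+(J+I)Q$. Therefore, almost everywhere,
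\[
\tfrac{d}{dt}\|y\|\le(c_\sF\one_\cI+c\one_\cA)\|y\|+2(M+1)\langle p\rangle .
\]
Apply Gr\"onwall's inequality with $y(t_0)=\tilde x(t_0)$, and use $\|\tilde x\|\le\|y\|+2\langle p\rangle$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:safe}}

Fix $i$ and omit it from the scalar signals
\begin{align*}
\xi&:=r_i-h_i(x_i), & \chi&:=\nabla h_i(x_i)^\top b_i(\hat x_i),\\
g&:=\eta_i(x(t),t), & \tilde g&:=g+\alpha_i(r_i-\kappa)-\alpha_i(h_i(x_i)),\\
\lambda&:=\chi\zeta_i, & \sigma&:=\epsilon^{-1}(h_i(\hat x_i)-r_i-\Delta)^+ .
\end{align*}
Since $\frac{d}{dt}h_i(x_i)=g-\alpha_i(h_i(x_i))+\lambda$,
\begin{equation}\label{eq:xi}
\dot\xi=-\tilde g-\lambda+\sigma .
\end{equation}
One has $|\chi-1|\le\ell_h\ell_b\delta\le1/2$ and $|h_i(\hat x_i)-h_i(x_i)|\le\Delta$. Consequently $\epsilon\zeta_i\le\xi^+$, and
\begin{equation}\label{eq:sector}
\begin{aligned}
\lambda&\ge(\xi-2\Delta)^+/(2\epsilon), & \lambda&=0\ \text{ if }\xi\le0,\\
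\sigma&\ge(-\xi-2\Delta)^+/(2\epsilon), & \sigma&=0\ \text{ if }\xi\ge0 .
\end{aligned}
\end{equation}

The initialization and $h_i(x_i(t_0))\ge0$ give $-\Delta\le\xi(t_0)\le\max\{\Delta,\kappa\}$. The difference $\tilde g-g$ has the sign of $\xi-\kappa$. If $\xi>\rho$, then $\tilde g\ge-\bar\eta$, $\lambda>\bar\eta$, and $\sigma=0$, so $\dot\xi<0$. If $\xi<-\rho$, then $\tilde g\le\bar\eta$, $\sigma>\bar\eta$, and $\lambda=0$, so $\dot\xi>0$. Hence $|\xi|\le\rho$ throughout, and $\zeta_i\le\rho/\epsilon\le2(\ell_h+\bar\eta)$.

Finally, $r_i(t_0)\ge\kappa$, and $\dot r_i>0$ whenever $r_i<\kappa$. Thus $r_i\ge\kappa$ and $h_i(x_i)=r_i-\xi\ge\kappa-\rho$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:main}}

Keep the notation above, and let $C$ denote constants that depend only on $M$ and $\nu$. Proposition~\ref{prop:safe} and $\delta\le\epsilon$ give
\begin{equation}\label{eq:apriori}
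\begin{gathered}
\rho\le4M\epsilon,\qquad \zeta_i\le4M,\\
|\tilde g-g|\le2M\rho,\qquad \|\dot x_i\|\le5M^2 .
\end{gathered}
\end{equation}
In each case, the proof constructs measurable functions $\theta_i:[t_0,t_1]\to[0,1]$ with
\begin{equation}\label{eq:goal}
\langle\lambda+\theta_ig\rangle\le CE,
\end{equation}
and then compares $\sN^\theta(x,t)$ with $\sN(x_s,t)$.

\emph{Step 1: a balance identity.} Almost everywhere,
\begin{equation}\label{eq:balance}
\tilde g^--\lambda=\tfrac{d}{dt}\xi^++\tilde g^+\one_{\{\xi>0\}}+\tilde g^-\one_{\{\xi<0\}} .
\end{equation}
On $\{\xi>0\}$ this is~\eqref{eq:xi} with $\sigma=0$. On $\{\xi<0\}$ it follows from $\lambda=0$. Almost everywhere on $\{\xi=0\}$ one has $\dot\xi=\lambda=\sigma=0$, hence $\tilde g=0$. Integrating~\eqref{eq:balance} over a window $W$ and using~\eqref{eq:apriori} gives
\begin{equation}\label{eq:upper}
\int_W(\lambda-g^-)\le(2M+1)\rho .
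\end{equation}

\emph{Step 2: proof of~\eqref{eq:goal} in case (a).} Assume $V<\infty$ and take $\theta_i:=\one_{\{g<0\}}$, so that $\lambda+\theta_ig=\lambda-g^-$. Since
\[
|g(t)-g(\tau)|\le M\|x(t)-x(\tau)\|+\ell_h\|w_i(t)-w_i(\tau)\|,
\]
the variation of $g$ on a window $W$ is at most $V':=5\nu M^3+MV$. By mollification, there is a smooth $q$ with $\int_W|\dot q|\le V'$ and $\int_W|q-g|\le\rho$. Then $\int_W|q-\tilde g|\le(2M+1)\rho$. For $\gamma>0$, define
\[
\beta(q):=2\epsilon q^-+2\Delta\sat(1-q/\gamma).
\]
This function is nonnegative, vanishes for $q\ge\gamma$, and is Lipschitz with constant $\ell_\beta:=2\epsilon+2\Delta/\gamma$.

Where $\xi>\beta(q)$,~\eqref{eq:sector} gives $\sigma=0$ and $\lambda\ge q^-$. The latter is trivial for $q\ge0$, and for $q<0$ it follows from $\xi-2\Delta>2\epsilon q^-$. On this set, therefore, $\dot\xi\le-q^++|q-\tilde g|$. Consequently
\[
\tfrac{d}{dt}(\xi-\beta(q))^+\le-q^+\one_{\{\xi>\beta(q)\}}+|q-\tilde g|+\ell_\beta|\dot q| .
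\]
Since $0\le(\xi-\beta(q))^+\le\rho$, integration yields
\[
\int_Wq^+\one_{\{\xi>\beta(q)\}}\le(2M+2)\rho+\ell_\beta V'.
\]
Distinguishing $q\ge\gamma$ from $q<\gamma$ shows that
\[
\tilde g^+\one_{\{\xi>0\}}\le q^+\one_{\{\xi>\beta(q)\}}+\gamma+|q-\tilde g| .
\]
Integrate and take the infimum over $\gamma>0$ to get
\[
\int_W\tilde g^+\one_{\{\xi>0\}}\le(4M+3)\rho+2\epsilon V'+2\sqrt{2\Delta V'} .
\]
Relations~\eqref{eq:xi}--\eqref{eq:sector} are invariant under $(\xi,\tilde g,\lambda,\sigma)\mapsto(-\xi,-\tilde g,\sigma,\lambda)$. The same argument with $-q$ therefore gives the same bound for $\int_W\tilde g^-\one_{\{\xi<0\}}$. Inserting both bounds in~\eqref{eq:balance} and using~\eqref{eq:apriori} proves $\langle\lambda-g^-\rangle\le CE_V$.

\emph{Step 3: proof of~\eqref{eq:goal} in case (b).} Noise may cause $g$ to change sign far more than $K$ times, so a different choice of $\theta_i$ is needed. Assume $K<\infty$, and let $\psi_i(t):=\one_{\{\eta_i(x_s(t),t)<0\}}$. By~\eqref{eq:xi} and $\lambda,\sigma\ge0$,
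\[
-\psi_ig-\lambda\le\psi_i(-g-\lambda)\le\psi_i\dot\xi+2M\rho .
\]
On a window, $\psi_i$ is the indicator of at most $K$ disjoint intervals, so $\int_W\psi_i\dot\xi\le2K\rho$. Set $\Phi:=(2K+2M+1)\rho$. Together with~\eqref{eq:upper}, this gives, for every window,
\begin{equation}\label{eq:sandwich}
\int_W(\lambda-g^-)\le\Phi,\qquad\int_W(\lambda+\psi_ig)\ge-\Phi .
\end{equation}

Note that $-\psi_ig\le g^-$. A signal $\lambda^*$ between these two, with nearly the same integrals as $\lambda$, is obtained as follows. Cut $[t_0,t_1]$ into consecutive intervals of length one, the last possibly shorter. On each of them, solve from $u=0$ the globally Lipschitz equation
\[
\dot u=\lambda-\lambda^*,\qquad \lambda^*:=-\psi_ig+(g^-+\psi_ig)\sat(u/\Phi).
\]
While $u\ge\Phi$ one has $\lambda^*=g^-$, so the first inequality in~\eqref{eq:sandwich} gives $u\le2\Phi$. While $u\le0$ one has $\lambda^*=-\psi_ig$, so the second gives $u\ge-\Phi$. Each window is covered by at most two of the intervals. Hence $\langle\lambda-\lambda^*\rangle\le6\Phi\le CE_K$.

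Set $\theta_i:=-\lambda^*/g$ where $g\ne0$, and $\theta_i:=\psi_i$ where $g=0$. Then $\lambda^*=-\theta_ig$, which proves~\eqref{eq:goal}. From $-\psi_ig\le\lambda^*\le g^-$ one obtains $\theta_i\in[0,1]$. Moreover, $\theta_i=1$ if $g<0$ and $\psi_i=1$, while $\theta_i=0$ if $g>0$ and $\psi_i=0$. Therefore
\begin{equation}\label{eq:signs}
\theta_i(t)\ne\psi_i(t)\ \Longrightarrow\ \eta_i(x(t),t)\,\eta_i(x_s(t),t)\le0 .
\end{equation}

\emph{Step 4: the residual.} In both cases, write $\dot x=\sN^{\theta(t)}(x,t)+p$. The $i$th block of $p$ is
\[
p_i=b_i(x_i)(\lambda+\theta_ig)+\big(b_i(\hat x_i)-\chi b_i(x_i)\big)\zeta_i .
\]
The second term has norm at most $8M^4\delta$, and $\delta\le\epsilon\le E$. The function $t\mapsto b_i(x_i(t))$ is bounded by $M$ and is $5M^3$-Lipschitz. Integration by parts bounds the integral of the first term over a window by $(M+5M^3)\langle\lambda+\theta_ig\rangle$. By~\eqref{eq:goal},
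\[
\langle p\rangle\le\nu\max_i\langle p_i\rangle\le CE .
\]

\emph{Step 5: the growth rate.} Fix $t$. By Lemma~\ref{lem:weak}, it remains to write $\sN^\theta(x,t)-\sN(x_s,t)=J\tilde x$ with a suitable $J$. If $t\in\cI$, then $\theta=0$ in both cases, the difference is $\sF(x)-\sF(x_s)$, and~\eqref{eq:mv} gives $\mu(J)\le c_\sF$. If $t\in\cA$ in case (a), then $\sN^\theta(x,t)=\sN(x,t)$, and~\eqref{eq:mv} gives $\mu(J)\le c_\sN$. In both situations $\|J\|\le M$.

Let $t\in\cA$ in case (b), and note that $\sN(x_s,t)=\sN^\psi(x_s,t)$. For each $i$ with $\theta_i\ne\psi_i$,~\eqref{eq:signs} provides a point of the segment from $x_s$ to $x$ at which $\eta_i(\cdot,t)=0$. At that point, the value of $\sN^{\theta'}$ does not depend on $\theta'_i$. Traverse the segment starting with $\theta'=\psi$, and change $\theta_i'$ from $\psi_i$ to $\theta_i$ at the point chosen for $i$. This expresses $\sN^\theta(x,t)-\sN^\psi(x_s,t)$ as a sum of increments over consecutive subsegments, each for a fixed $\theta'\in[0,1]^N$. By~\eqref{eq:mv}, the sum equals $\sum_kl_kJ_k\tilde x$, where $l_k\ge0$, $\sum_kl_k=1$, $\|J_k\|\le M$, and $\mu(J_k)\le c_\star$. By convexity, $J:=\sum_kl_kJ_k$ satisfies the same bounds.

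Lemma~\ref{lem:weak} now gives~\eqref{eq:main}. In both cases $\Gamma_c(\tau,t)\le c_\star(t-\tau)$ by~\eqref{eq:rates}, which gives~\eqref{eq:uniform}. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:contr}}

For $\theta\in\{0,1\}^N$, almost everywhere,
\[
D\sN^\theta=(I-\Pi_\theta)D\sF-\textstyle\sum_i\theta_ia_i\Pi_i .
\]

(a) Each row of this matrix is either the corresponding row of $D\sF$ or has a single nonzero entry $-a_i$, on the diagonal. A weighted $\ell_\infty$ log-norm is a maximum of quantities that each depend on one row, which proves the claim.

(b) Call $(\phi,v)$ a dual pair if $\|v\|=\|\phi\|_*=\phi^\top v=1$, where $\|\cdot\|_*$ is the dual norm. Lumer's formula states that $\mu(J)$ is the maximum of $\phi^\top Jv$ over dual pairs~\cite{lumer}. For every dual pair, $\phi^\top\Pi_iv=1-\phi^\top(I-\Pi_i)v\ge0$.

Since $c_\star\ge c_\sF$, failure of the claim gives $c>c_\sF$, a fixed $\theta$, gains $\underline a_k\to\infty$, bounded matrices $A_k$ with $\mu(A_k)\le c_\sF$, and dual pairs with
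\[
c\le\phi_k^\top(I-\Pi_\theta)A_kv_k-\underline a_k\,\phi_k^\top\Pi_\theta v_k .
\]
Any subsequential limit $(\phi,v,A)$ satisfies $\phi^\top\Pi_\theta v=0$ and $c\le\phi^\top(I-\Pi_\theta)Av$. The first relation and $\|I-\Pi_\theta\|\le1$ show that $((I-\Pi_\theta)^\top\phi,v)$ is a dual pair. The second then gives $c\le\mu(A)\le c_\sF$, a contradiction. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:old}}

By variation of constants, $\|z\|\le\max\{\|z(t_0)\|,\bar s+\ell_{s,e}\bar e\}$. Moreover, $\dot x=\sN(x,t)+p$ with
\[
p=B(z-s)=-\epsilon B\dot z+B(\tilde s-s),
\]
so $\langle p\rangle\le E$. Apply~\eqref{eq:mv} to $\sF$ on $\cI$ and to $\sN$ on $\cA$, and then Lemma~\ref{lem:weak}. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:lower}}

Both parts use the standard argument with two indistinguishable scenarios. Let $\sF(x)=Ax$. Given disturbances $w^0,w^1$, let $\dot y=Ay+w^1-w^0$ with $y(0)=0$, and suppose $\|y\|\le\delta$ at all times. Let $(x^0,z)$ be the closed-loop solution under $w^0$ with exact measurements. Under $w^1$ with measurement error $-y$, the solution is $(x^0+y,z)$, because the filter again observes $x^0$. Hence
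\begin{equation}\label{eq:two}
\max_{j=0,1}\|\tilde x^j(t)\|\ge\tfrac12\big(\|x_s^1(t)-x_s^0(t)\|-\|y(t)\|\big).
\end{equation}

(a) Here $\eta=w$ and $\dot x_s=-x_s+w^+$. Put
\[
k:=\big\lfloor\min\{\bar K,\sqrt{\bar V/\delta}\}\big\rfloor\ge1,\qquad a:=\min\{1,k\delta/4\}.
\]
Since $\lfloor u\rfloor\ge u/2$ for $u\ge1$, one has $a\ge\cE/8$. Let $\Lambda\ge0$ consist of $k$ equal triangular teeth with slopes $\pm a$ on $[0,1]$, and let it vanish at $0$ and on $[1,\infty)$. Take $w^0=0$ and the right-continuous version of $w^1=e^{-t}\dot\Lambda$. Then $|w^1|\le1$, the set $\{w^1<0\}$ consists of $k\le\bar K$ intervals, and the variation of $w^1$ is at most $4ka\le k^2\delta\le\bar V$.

Also $y=e^{-t}\Lambda$, so $|y|\le a/(2k)\le\delta$ and $y(1)=0$. Finally, $x_s^0\equiv0$ and $x_s^1(1)=e^{-1}\int_0^1(\dot\Lambda)^+=a/(2e)$. By~\eqref{eq:two}, one of the deviations at $t=1$ is at least $a/(4e)\ge\cE/90$.

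For the upper bound, Assumption~\ref{as:reg} holds on $\cD=(-7,7)$ with $\ell_b=0$ and $M=8$, and $c_\star=-1$. As long as $|x|<6$, Proposition~\ref{prop:safe} gives $0\le z\le4$, hence $|x|\le5$. Thus Assumption~\ref{as:op} holds for all time. Since $|x_s|\le1$, one has $|\tilde x|\le6$. Inequality~\eqref{eq:uniform} gives
\[
|\tilde x|\le2C\min\{2\bar K\delta,\ 2\bar V\delta+\sqrt{2\bar V\delta}\}.
\]
If $\bar V\delta\le1$, then $\bar V\delta\le\sqrt{\bar V\delta}$. Otherwise $\cE=\min\{1,\bar K\delta\}$. The claim follows in both cases.

(b) Write $x=(x',x'')$ and $w=(-1,2+\gamma)$ with $\gamma\in\{0,\delta/2\}$. Then $\eta=x''-1$, and the active mode is $(-x',x''+\gamma)$. Its Jacobian is $\mathrm{diag}(-1,1)$, while $\mu(A)=-1/2$, which gives the stated rates. For $t\le\ln(2/\delta)$ the ideal filter remains active, and $x_s(t)=(0,\gamma(e^t-1))$. From $\mu(A)=-1/2$ and $\|w^1-w^0\|=\delta/2$ one obtains $\|y\|\le\delta$. Now apply~\eqref{eq:two}. \hfill$\blacksquare$

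\section{Illustrative application}

Consider the inverter model used in~\cite{source}, with linearized power flow, an inverter at every dynamic bus, and a connection to an infinite bus:
\[
\dot\varphi=\omega,\qquad H\dot\omega=-R\omega-L\varphi+P(t)+z .
\]
The inertia $H$ and damping $R$ are positive diagonal matrices, $L\succ0$ is the grounded Laplacian, and $P$ is the bounded net injection. Let $h_i=\omega_i-\underline\omega$ and $\alpha_i(y)=ay$. The correction in~\eqref{eq:filter} becomes
\[
z_i=\epsilon^{-1}H_i\,(r_i-\hat\omega_i+\underline\omega-\Delta)^+ ,
\]
and no estimate of the rate of change of frequency is needed.

Suppose $aR\succeq L$. Then
\[
U:=\tfrac1a(a\varphi+\omega)^\top L(a\varphi+\omega)+\omega^\top\big(R+aH-\tfrac1aL\big)\omega
\]
is positive definite. Along the variational equation of any mode, each bus satisfies $(H\dot\omega+R\omega+L\varphi)_i=0$ or $(\dot\omega+a\omega)_i=0$. Therefore
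\begin{align*}
0&=(H\dot\omega+R\omega+L\varphi)^\top(\dot\omega+a\omega)\\
&=\tfrac12\dot U+\dot\omega^\top H\dot\omega+\omega^\top(aR-L)\omega ,
\end{align*}
a multiplier identity of Popov type~\cite{khalil}. It gives $\dot U\le0$, so $c_\star\le0$ in the norm $\sqrt U$.

Take $\epsilon=\delta$, $\kappa=\rho$, and a common safe initial state. While $x,\hat x,x_s$ remain in a bounded $\cD$, Proposition~\ref{prop:safe} and Theorem~\ref{thm:main}(b) yield
\[
\omega_i(t)\ge\underline\omega,\qquad \|\tilde x(t)\|\le C\delta(1+K)(1+t-t_0).
\]
The frequency limit holds exactly, and for given $K$ the deviation grows at most linearly in time, however long the filter is active.

\section{Concluding remarks}

Under Assumptions~\ref{as:reg}--\ref{as:op}, a local filter can be exactly safe while following the centralized trajectory, without estimating any derivative. The worst-case order of its error in the noise level cannot be improved by a deterministic causal filter. Exponential growth is absent when the modes of the ideal filter contract in a common norm, and it can be unavoidable under nominal contraction alone. The constants have not been optimized. Input saturation and coupled constraints, which~\cite{ajeyemi} considers, as well as constraints of higher relative degree, are not covered here.

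\end{document}
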